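# Leakage Certification at the Square-Root Limit: A Sharp Threshold for Replayed Measurements under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bronchain et al. (CRYPTO 2019) bound the Mutual Information (MI) of a leaking device by a histogram statistic whose expectation never falls below it. Their bound becomes very expensive on multivariate traces. We ask how cheap any such bound can be, if it must hold for every device with known white Gaussian measurement noise and be tight when a given leakage model is correct. Our results are asymptotic in the trace length $d$, for models that do not already reveal the whole target.

Suppose that the model's traces carry $C>0$ nats per sample about their noise-free version. Then $e^{(C/2-o(1))d}$ executions are necessary. A clipped collision statistic approaches this exponent as the number $r$ of measurements of each execution grows.

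For Gaussian templates with white algorithmic noise, of variance $s$ times that of the measurement noise, we determine exactly how many measurements are needed. The optimal exponent $C/2=\frac14\ln(1+s)$ is attained **if and only if $r\ge 1+\sqrt{1+1/s}$**. When $s$ is small and $r$ is far below this threshold, the exponent is at least nearly twice as large.

## 1 Introduction

**State-of-the-art.** A side-channel evaluation is only as reliable as its leakage model. Leakage certification, introduced by Durvaux et al. [6], asks whether a better model could extract significantly more information. Bronchain et al. [3] gave a quantitative answer: for discrete leakages, the empirical Hypothetical Information (eHI) is on average at least the MI, whatever the device. Their experiments show that this bound is already slow to converge in two dimensions. For long traces, they fall back on the Hypothetical Information (HI) of a Gaussian model that has been checked in low dimension only.

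Masure et al. [12] showed that the HI of a wrong parametric model does not in general bound even the information extracted by that model. They proposed a replacement, which bounds the information available within a model family. Chowdhury et al. [4] use a consistent estimator of the MI, but consistency is not a one-sided guarantee at a given sample size. These works leave open the cost of certifying that the HI of a correct high-dimensional model is the worst case.

**Contribution.** We study this cost when a trace is an arbitrary noise-free *state* plus known white Gaussian measurement noise. The evaluator may *replay* an execution, for instance by restoring its inputs and seeds, and so obtain $r$ independent measurements of the same state. The quantity to bound is the MI of a single trace. A *certificate* is a bounded statistic whose expectation is at least this MI for every device.

Fix the number of target values and a model whose HI stays away from the entropy of the target. We count the executions needed for a certificate to be tight on that model, as $d\to\infty$.

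- For every model with an information rate $C>0$ between state and trace, the exponent of this cost is at least $C/2$. For $r\ge2$ it is at most $C/2+\frac14\ln\frac r{r-1}$ (Theorem 1).
- For Gaussian templates with state covariance $sI_d$, the exponent equals $C/2$ as soon as $r\ge r^*=1+\sqrt{1+1/s}$ (Theorem 2). The statistic is an average of a closed-form function over pairs of executions.
- For the same templates and $r<r^*$, every certificate has a strictly larger exponent. It is at least $(1-o(1))C$ when $s\to0$ and $r=o(r^*)$ (Theorem 3).

Our certificates also bound the total variation error of the model, and they remain nearly tight when the device is close to the model in $\chi^2$-divergence.

The threshold is lower than one might expect. For small $s$, about $1/s$ replays are needed to bring the measurement noise down to the level of the algorithmic noise. About $1/\sqrt s$ replays already give the same exponent as noise-free measurements.

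**Related works.** On a finite alphabet, collision tests verify a distribution with a number of samples that is the square root of the alphabet size [9, 13], and such tests can tolerate $\chi^2$ errors [1, 5]. Lee and Barber [11] prove a related square-root law for distribution-free regression. For non-atomic features, distribution-free intervals cannot shrink at all [2]. Our basic lower bound uses the same resampling idea. Applied to a histogram of the traces, these results give costs that depend on the number of cells rather than on $C$.

The closest work for Gaussian noise is by Goldfeld et al. [8]. From $n$ noise-free sub-Gaussian samples, they approximate the noisy distribution and its entropy within $e^{O(d)}/\sqrt n$. They also prove, using channel codes, that entropy estimation needs exponentially many samples. Their exponents are not shown to match. For the one-sided problem we obtain matching exponents, and we identify how noisy the evaluator's samples may be.

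We borrow the truncation of information densities from Han and Verdú [10]. The second-moment computation over cycles in Theorem 3 is familiar from correlation detection [7]. The main new step is Lemma 5, which shows that a collision kernel on *noisy* observations can be clipped at essentially the level that noise-free observations would allow.

## 2 Notations and background

Logarithms are natural. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\varphi$ for its density, and $\mathrm{TV}$ for total variation distance.

**Devices and models.** The target $Y$ is uniform on $q\ge2$ classes, with $q$ fixed. A *device* assigns to each class $y$ an arbitrary distribution of the state $S\in\mathbb R^d$. Its trace is
$$L=S+Z,\qquad Z\sim\gamma\text{ independent of }(Y,S).$$
Let $p_y$ be the density of $L$ in class $y$, let $p$ be the law of $(Y,L)$, and let $\mathrm{MI}=\mathrm{MI}(Y;L)$.

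A *model* is a device known to the evaluator. We denote the corresponding objects by $m_y$, $m$ and $\mathrm{HI}$. Both $\mathrm{TV}(p,m)$ and $\chi^2(p\|m)$ are the averages of their per-class versions.

**Rate.** A sequence of models, one for each $d$, has *rate* $C$ if, in every class and under the model,
$$\frac1d\ln\frac{\varphi(L-S)}{m_y(L)}\longrightarrow C\quad\text{in probability.}$$
Replacing $m_y$ by its average over the classes changes the logarithm by a term that is bounded in probability. Hence a rate exists whenever the coordinates of $S$ are i.i.d. with a fixed finite-variance law *before* conditioning on $Y$. The conditioning may create dependencies, as masking does.

A *white Gaussian template* has $S\sim\mathcal N(\mu_y,sI_d)$ in class $y$, with arbitrary means and fixed $s>0$. Its rate is $C=\frac12\ln(1+s)$.

**Sampling process.** For each class, the evaluator runs $n$ executions with independent hidden states. Each state is measured $r$ times with independent noises. The average of these measurements is a sufficient statistic, since the deviations from it are independent of both the state and the average.

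**Certificates.** A *certificate* is a possibly randomized statistic $U\in[0,1+\ln q]$ such that $\mathsf E\,U\ge\mathrm{MI}$ for every device. This is the guarantee proved for the eHI in [3].

Throughout, we fix $\varepsilon>0$ and assume that $\mathrm{HI}\le\ln q-2\varepsilon$ for all $d$. Let $N_r$ be the least number of executions per class for which some certificate has $\mathsf E\,U\le\mathrm{HI}+\varepsilon$ when the device is the model. Set
$$\underline E_r=\liminf_{d\to\infty}\frac{\ln N_r}{d},\qquad \overline E_r=\limsup_{d\to\infty}\frac{\ln N_r}{d}.$$

**Other useful facts.** The function $\omega(t)=t\ln(eq/t)$ is increasing and concave on $[0,1]$, and
$$|\mathrm{MI}-\mathrm{HI}|\le\omega(\mathrm{TV}(p,m)).\tag{1}$$
This is standard (see, e.g., [14] for the technique). If $t=\mathrm{TV}(p,m)$, both laws contain a common component of weight $1-t$. Let $H_0$ be the conditional entropy of $Y$ given $L$ in that component. Both conditional entropies then lie between $(1-t)H_0$ and $(1-t)H_0+t\ln q+h_2(t)$, and the binary entropy satisfies $h_2(t)\le t\ln(e/t)$.

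For $0\le a<1$, the Mehler kernel
$$M_a(x,x')=(1-a^2)^{-d/2}\exp\frac{2a\langle x,x'\rangle-a^2|x|^2-a^2|x'|^2}{2(1-a^2)}$$
is the density of $\mathcal N(ax,(1-a^2)I_d)$ with respect to $\gamma$. It satisfies
$$\int M_a(x,l)M_{a'}(l,x')\,\gamma(dl)=M_{aa'}(x,x'),\qquad \iint M_a^2\,d\gamma\,d\gamma=(1-a^2)^{-d}.\tag{2}$$

## 3 Theoretical bounds for the cost of certification

### 3.1 Technical lemmas

The first lemma concerns one class $y$. Suppose that an execution produces a pair $(V,X)$, of which the evaluator sees $X$. Suppose also that $p_y/m_y=\mathsf E f_V$, where each $f_v$ is a probability density with respect to $m_y$. Choose truncations $0\le g_v\le f_v$, and put
$$\rho=\mathsf E\int g_V\,dm_y,\qquad \kappa(v,v')=\int g_vg_{v'}\,dm_y.$$
Given a kernel $K\ge0$, a clipping level $B$ and $2n$ independent executions, the *clipped collision statistic* is
$$W=\frac1{n^2}\sum_{i,j=1}^n\min\{K(X_i,X'_j),B\}.\tag{3}$$

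**Lemma 1.** *Let $0<\delta<1/3$. Suppose that, whenever $\kappa(v,v')\ge\delta$, there is a function $J=J_{v,v'}(x,x')\ge0$, jointly measurable, such that conditionally on $(V,V')=(v,v')$:*

1. *$\kappa(v,v')\,J\le\min\{K,B\}$;*
2. *$1-3\delta\le\mathsf EJ\le1$;*
3. *$\mathsf E[J\mid X]\le D$ and $\mathsf E[J\mid X']\le D$.*

*Then $W\ge2\rho-1+\mathrm{TV}(p_y,m_y)^2-8\delta$, except with probability at most $(8D/n+2B/n^2)/\delta^2$.*

*Proof.* Let $g=\mathsf Eg_V$ and
$$\kappa^*(v,v')=\int g_vg_{v'}\min\{1,2/g\}\,dm_y\le\kappa(v,v').$$
For every $v$ we have $\mathsf E\kappa^*(v,V')=\int g_v\min\{g,2\}\,dm_y\le2$. Write $\theta=\mathsf E\kappa^*(V,V')\le2$. Since $z\min\{z,2\}\ge2z-1+(1-z)_+^2$ for $z\ge0$,
$$\theta=\int g\min\{g,2\}\,dm_y\ge2\rho-1+\int(1-g)_+^2\,dm_y\ge2\rho-1+\mathrm{TV}(p_y,m_y)^2.$$
The last step uses $g\le p_y/m_y$ and Jensen's inequality.

Define $G=\kappa^*J$ when $\kappa\ge\delta$, and $G=0$ otherwise. Then $0\le G\le\min\{K,B\}$ and
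$$2\ge\mathsf EG\ge(1-3\delta)(\theta-\delta)\ge\theta-7\delta.$$
The conditional mean of $G$ given either of the two executions is at most $2D$, so its second moment is at most $4D$. Also $\mathsf EG^2\le2B$. The average of $G$ over the $n^2$ pairs therefore has variance at most $8D/n+2B/n^2$. This average is at most $W$, and Chebyshev's inequality concludes. □

**Lemma 2.** *Let $\delta>0$ with $q\delta\ln q\le1$. Suppose that each class has a set $A_y$ with $m_y(A_y^c)\le\delta$, and a statistic $W_y\ge0$ such that, for every device:*

*(a) $\mathsf EW_y\le1+\chi^2(p_y\|m_y)$;*

*(b) $W_y\ge1+\mathrm{TV}(p_y,m_y)^2-2p_y(A_y^c)-12\delta$, except with probability at most $\delta/2$.*

*If at least $\delta^{-3}$ executions per class are available, there are a statistic $T\in[0,1]$ and a certificate $U$ such that, for every device,*
$$\begin{gathered}\Pr[\mathrm{TV}(p,m)\le T]\ge1-q\delta,\qquad \mathsf ET^2\le2\chi^2(p\|m)+18\delta,\\ \mathsf E\,U\le\mathrm{HI}+\omega\big(\sqrt{\mathsf ET^2}\big)+q\delta\ln q.\end{gathered}\tag{4}$$

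*Proof.* Let $F_y$ be the fraction of executions of class $y$ whose first trace lies outside $A_y$. By Chebyshev's inequality, $F_y\ge p_y(A_y^c)-\delta$ except with probability $\delta/4$. Hence
$$R_y=W_y+2F_y-1+14\delta$$
is at least $\mathrm{TV}(p_y,m_y)^2$ with probability at least $1-\delta$.

Write $\chi_y^2=\chi^2(p_y\|m_y)$. Cauchy–Schwarz gives $p_y(A_y^c)\le\delta+\sqrt{\delta\chi^2_y}$, so $\mathsf ER_y\le2\chi_y^2+17\delta$. Since $R_y\ge-1$ always, and $R_y<0$ with probability at most $\delta$, we get $\mathsf E(R_y)_+\le2\chi_y^2+18\delta$. Put
$$T^2=\min\Big\{1,\frac1q\sum_y(R_y)_+\Big\},\qquad U=\min\{\ln q,\ \mathrm{HI}+\omega(T)\}+q\delta\ln q.$$
A union bound and Jensen's inequality give (4). By (1), $\mathsf E\,U\ge(1-q\delta)\mathrm{MI}+q\delta\ln q\ge\mathrm{MI}$. □

When $p=m$ and $\delta$ is small enough in terms of $\varepsilon$ and $q$, (4) gives $\mathsf E\,U\le\mathrm{HI}+\varepsilon$.

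For the lower bounds we use a *random codebook device*. In each class, independently, draw $k_0$ i.i.d. states from the model. Each execution then picks one of these states uniformly.

**Lemma 3.** *Let the model have rate $C$, let $0<\zeta<C$, and let $k_0=\lfloor e^{(C-\zeta)d}\rfloor$. Suppose that in each class the law of the data from $n$ executions, averaged over codebooks, is within $o(1)$ in total variation of its law under the model. Then $N_r>n$ for all large $d$.*

*Proof.* Say that class $y$ *passes* on a trace $L$ if one of its codewords $S'$ satisfies $\varphi(L-S')/m_y(L)>e^{(C-\zeta/2)d}$. On average over codebooks, the true class passes with probability $1-o(1)$, by the definition of the rate.

A codeword of another class is independent of $L$, and its ratio has mean one given $L$. By Markov's inequality, some wrong class passes with probability at most $qk_0e^{-(C-\zeta/2)d}=o(1)$. Fano's inequality shows that the average MI of the codebook device is $\ln q-o(1)$.

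A certificate is valid for each codebook and is bounded. Its expectation under the model is therefore at least $\ln q-o(1)$, which eventually exceeds $\mathrm{HI}+\varepsilon$. This also covers certificates that use fewer than $n$ executions. □

The last lemma is the elementary inequality behind the threshold.

**Lemma 4.** *Let $0<b<1$, $s=b^2/(1-b^2)$ and $0\le\lambda\le1$. Put*
$$t=\lambda b,\qquad\tau=t\,\frac{1-b}{1+b},\qquad h=(1+t)(1-\tau).$$
*Then, for $0<w\le2/h$,*
$$h(1+s)-1-\frac{2s}w\ \le\ 2s\lambda\Big(w-\frac{1+b}{1+t}\Big).$$

*Proof.* Write $\beta=(1-b)/(1+b)$ and $\bar\lambda=1-\lambda$. From $1-\beta=b(1+\beta)$ we obtain
$$\lambda=t+\tau+\beta\lambda,\qquad h-1=b^2(\lambda+\beta\lambda\bar\lambda).\tag{5}$$
We also have $(h(1+s)-1)/s=1+(h-1)/b^2$ and $\lambda(1+b)/(1+t)=1-\bar\lambda/(1+t)$. The right side of the claim minus its left side, divided by $s$, is therefore
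$$\Psi=\frac2w(w-1)^2-2\bar\lambda(w-1)+\bar\lambda\Big(\frac{1-t}{1+t}-\beta\lambda\Big).$$
By (5), the last term equals $a\bar\lambda^2$, where $a=(1+\tau)/(1+t)$.

If $w\le2a$, then $\Psi\ge(w-1-a\bar\lambda)^2/a\ge0$.

If $w>2a$, we use $2/w\ge h$ and $ha=1-\tau^2$ to get
$$h\Psi\ge\big(h(w-1)-\bar\lambda\big)^2-\bar\lambda^2\tau^2.$$
Since $\beta\lambda\ge\tau$, (5) gives $\bar\lambda\le1-t-2\tau$. Hence
$$h(w-1)>(1-\tau)(1-t+2\tau)\ge(1+\tau)(1-t-2\tau)\ge(1+\tau)\bar\lambda,$$
and again $\Psi\ge0$. □

### 3.2 Bounds for arbitrary models

**Theorem 1.** *Let the model have rate $C>0$. Then $\underline E_r\ge C/2$ for every $r$, even if the evaluator sees the states without noise. For every $r\ge2$,*
$$\overline E_r\le\frac C2+\frac14\ln\frac r{r-1}.$$
*For every sufficiently small $\delta>0$ and all large $d$, the guarantees (4) are achievable at any exponent above this upper bound.*

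*Proof.* If no codeword is selected twice, the states of the random codebook device are i.i.d. from the model. A repetition has probability at most $n^2/k_0$ in each class. Lemma 3 with $n=\lfloor e^{(C/2-\zeta)d}\rfloor$ and $\zeta\to0$ gives the lower bound.

For the upper bound, fix a class and a small $\zeta>0$. Let $V=X$ be the average of the $r$ measurements, and let $\psi$ be the density of $\mathcal N(0,(1-1/r)I_d)$. Then $p_y(l)=\mathsf E\psi(l-X)$, so we may take $f_x(l)=\psi(l-x)/m_y(l)$. Define
$$A_y=\{l:\ m_y(l)\ge(2\pi e)^{-d/2}e^{-(C+\zeta)d}\}.$$
Let $g_x$ be the restriction of $f_x$ to those $l\in A_y$ for which
$$\psi(l-x)\le(2\pi e(1-1/r))^{-d/2}e^{\zeta d}.$$
For large $d$, the rate assumption and the law of large numbers give $m_y(A_y^c)\le\delta$ and, for every device, $\rho\ge1-p_y(A_y^c)-\delta$. Moreover,
$$g_x\le B:=e^{(C+2\zeta)d}\Big(\frac r{r-1}\Big)^{d/2}.$$

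Take $K(x,x')=\int f_xf_{x'}\,dm_y$. Then $\mathsf EK=1+\chi^2(p_y\|m_y)$, which gives (a) in Lemma 2. Since $\kappa\le\min\{K,B\}$, Lemma 1 applies with $J=1$ and $D=1$. With $n=\lceil\sqrt B\,e^{\zeta d}\rceil$, it gives (b) for large $d$. Apply Lemma 2 and let $\zeta\to0$. □

### 3.3 Gaussian templates above the threshold

The two bounds of Theorem 1 differ for every finite $r$. Its proof treats the averaged trace as arbitrary, although that trace still contains Gaussian noise. For white Gaussian templates, exploiting this noise closes the gap.

Fix a class, and put
$$b=\sqrt{\frac s{1+s}},\qquad c=\frac{rs}{1+rs},\qquad\text{so that}\quad C=-\tfrac12\ln(1-b^2).$$
Normalize the state as $\sigma=(S-\mu_y)/\sqrt s$. It has law $\gamma$ under the model and an arbitrary law otherwise. The normalized trace is
$$l=\frac{L-\mu_y}{\sqrt{1+s}}=b\sigma+\sqrt{1-b^2}\,z,\qquad z\sim\gamma.$$
In these coordinates $m_y=\gamma$ and $f_\sigma=M_b(\sigma,\cdot)$.

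The normalized average of the $r$ measurements has conditional law $\mathcal N(\sqrt c\,\sigma,(1-c)I_d)$. A direct computation gives
$$c\ge b\iff r\ge r^*:=1+\frac1b=1+\sqrt{1+\frac1s}.\tag{6}$$
Assume that (6) holds. By rescaling and adding noise, the evaluator obtains an observation $X$ with conditional law $\mathcal N(\sqrt b\,\sigma,(1-b)I_d)$. We use the statistic (3) with
$$V=\sigma,\qquad K=M_b,\qquad B=\exp(Cd+d^{5/6}).$$
By (2),
$$\mathsf E[K\mid\sigma,\sigma']=M_{b^2}(\sigma,\sigma')=\int f_\sigma f_{\sigma'}\,d\gamma.\tag{7}$$

Fix a small $\delta>0$. In this subsection, implied constants and the meaning of "large $d$" depend only on $s$ and $\delta$. Let
$$A=\{l:\ \big||l|^2-d\big|\le\sqrt{2d/\delta}\}.$$
Let $g_\sigma$ be the restriction of $f_\sigma$ to those $l$ for which
$$l\in A,\qquad z\in A,\qquad|\langle z,\sigma\rangle|\le|\sigma|/\sqrt\delta,$$
where $z=(l-b\sigma)/\sqrt{1-b^2}$. Chebyshev's inequality gives
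$$\gamma(A^c)\le\delta,\qquad\rho\ge1-p_y(A^c)-2\delta.\tag{8}$$
Expanding $|l|^2$, and using $\ln f_\sigma(l)=Cd+(|l|^2-|z|^2)/2$, we see that $g_\sigma(l)>0$ implies
$$|\sigma|^2=d+O(\sqrt d),\qquad\langle\sigma,l\rangle=bd+O(\sqrt d),\qquad\ln g_\sigma(l)=Cd+O(\sqrt d).\tag{9}$$

**Lemma 5.** *Suppose that $\kappa(\sigma,\sigma')>0$, and let $\Lambda(\lambda)=\ln\mathsf E[K^\lambda\mid\sigma,\sigma']$. For large $d$, uniformly in $\lambda\in[0,1]$, we have $\Lambda''(\lambda)=O(d)$ and*
$$\ln\kappa(\sigma,\sigma')\le(1-\lambda)Cd+\Lambda(\lambda)+O(\sqrt d).$$

*Proof.* Put $\sigma_\pm=(\sigma\pm\sigma')/\sqrt2$ and $X_\pm=(X\pm X')/\sqrt2$. The vectors $X_\pm$ are independent, with laws $\mathcal N(\sqrt b\,\sigma_\pm,(1-b)I_d)$, and
$$\ln K=Cd+\frac b2\Big(\frac{|X_+|^2}{1+b}-\frac{|X_-|^2}{1-b}\Big).\tag{10}$$
With $t,\tau,h$ as in Lemma 4, Gaussian integration gives
$$\Lambda(\lambda)=\lambda Cd-\frac d2\ln h+\frac{tb}2\Big(\frac{|\sigma_+|^2}{(1+b)(1-\tau)}-\frac{|\sigma_-|^2}{(1-b)(1+t)}\Big).$$
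Together with (9), this proves $\Lambda''=O(d)$.

Let $u=2|\sigma_+|^2/(|\sigma|^2+|\sigma'|^2)\in[0,2]$ and $w=u/h$. By (9), $|\sigma_+|^2=ud+O(\sqrt d)$ and $|\sigma_-|^2=(2-u)d+O(\sqrt d)$. Using $(1+b)(1-\tau)+(1-b)(1+t)=2$, we find
$$(1-\lambda)Cd+\Lambda(\lambda)=Cd+\frac d2\Big[-\ln h+2s\lambda\Big(w-\frac{1+b}{1+t}\Big)\Big]+O(\sqrt d).\tag{11}$$

Next, let $\Omega=\{l:\ g_\sigma(l)g_{\sigma'}(l)>0\}$, so that $\kappa\le e^{2Cd+O(\sqrt d)}\gamma(\Omega)$. On this nonempty set,
$$|l|^2=d+O(\sqrt d),\qquad\langle l,\sigma_+\rangle=\sqrt2\,bd+O(\sqrt d).$$
Cauchy–Schwarz gives $u\ge b^2$ for large $d$. Consider the Gaussian law $\nu$ with mean $(\sqrt2\,b/u)\sigma_+$ and covariance $\alpha I_d$, where $\alpha=(1-b^2)/h$. On $\Omega$,
$$\ln\frac{d\gamma}{d\nu}=\frac d2\Big[\ln\alpha-1+\frac{1-2b^2/u}\alpha\Big]+O(\sqrt d).$$
Since $\nu(\Omega)\le1$, it follows that
$$\ln\kappa\le Cd+\frac d2\Big[-\ln h+h(1+s)-1-\frac{2s}w\Big]+O(\sqrt d).\tag{12}$$
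As $w\le2/h$, Lemma 4 shows that the bracket in (12) is at most the bracket in (11). □

**Lemma 6.** *For large $d$, the hypotheses of Lemma 1 hold with $D=\sqrt B\,e^{O(\sqrt d)}$.*

*Proof.* Fix $\sigma,\sigma'$ with $\kappa=\kappa(\sigma,\sigma')\ge\delta$. Let $P=P_1\otimes P_2$ be the conditional law of $(X,X')$. For $\lambda\in[0,1]$, define the tilted law $Q$ by $dQ/dP=K^\lambda e^{-\Lambda(\lambda)}$.

Under $Q$, the variable $\ln K$ has mean $\Lambda'(\lambda)$ and variance $\Lambda''(\lambda)=O(d)$. There is thus a $\Delta=O(\sqrt d)$ such that the event
$$\mathcal E=\{|\ln K-\Lambda'(\lambda)|\le\Delta\}$$
has $Q$-probability at least $1-\delta$. We claim that $\lambda$ can be chosen so that
$$\kappa\,\frac{dQ}{dP}\le\min\{K,B\}\quad\text{on }\mathcal E.\tag{13}$$
Put $z_0=Cd+d^{4/5}$ and $\lambda_0=1-d^{-1/5}$, and use the first of the following cases that applies.

- If $\Lambda'(\lambda_0)\le z_0$, take $\lambda=1$. Then $\Lambda'(1)\le Cd+O(d^{4/5})$, so $K\le B$ on $\mathcal E$. By (7), $\kappa\le e^{\Lambda(1)}$, which gives (13).
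- If $\Lambda'(0)\ge z_0$, take $\lambda=0$, so that $Q=P$. On $\mathcal E$ we have $\min\{K,B\}\ge e^{z_0-\Delta}$. This is at least $\kappa$ by Lemma 5 at $\lambda=0$.
- Otherwise, take $\lambda\in(0,\lambda_0)$ with $\Lambda'(\lambda)=z_0$. On $\mathcal E$ we have $K\le B$ and
$$\ln\frac K{dQ/dP}=(1-\lambda)\ln K+\Lambda(\lambda)\ge(1-\lambda)Cd+\Lambda(\lambda)+d^{-1/5}(d^{4/5}-\Delta).$$
The last term is of order $d^{3/5}$ and dominates the error term of Lemma 5. This gives (13).

On $\mathcal E$, the variable $\ln(dQ/dP)$ is within $\Delta$ of its $Q$-mean, and by (13) it is at most $\ln(B/\delta)$. Let $Q_1,Q_2$ be the marginals of $Q$. Since $P$ is a product,
$$\mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2)\le\mathrm{KL}(Q\|P)\le\ln B+O(\sqrt d).\tag{14}$$

By (10), $X_+$ and $X_-$ remain independent Gaussians under $Q$. Their means and covariances are divided by $1-\tau$ and $1+t$, respectively. So $Q_1$ and $Q_2$ have the same scalar covariance, bounded above and away from zero. Their means are $\alpha_1\sigma+\alpha_2\sigma'$ and $\alpha_1\sigma'+\alpha_2\sigma$, for bounded scalars $\alpha_1,\alpha_2$.

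The two divergences on the left of (14) therefore differ by $O\big(\big||\sigma|^2-|\sigma'|^2\big|\big)=O(\sqrt d)$. Each is at most $\frac12\ln B+O(\sqrt d)$.

Under $Q_i$, the variable $\ln(dQ_i/dP_i)$ is a quadratic polynomial in a standard Gaussian vector. Its quadratic part is a bounded multiple of the squared norm, and its linear part has norm $O(\sqrt d)$. Its variance is thus $O(d)$. For a suitable $D=\sqrt B\,e^{O(\sqrt d)}$, both events $\mathcal E_i=\{dQ_i/dP_i\le D\}$ have $Q$-probability at least $1-\delta$.

Set $J=(dQ/dP)\,\mathbf 1_{\mathcal E\cap\mathcal E_1\cap\mathcal E_2}$. Condition 1 of Lemma 1 is (13), and condition 2 follows from a union bound. Condition 3 holds because $\mathsf E[J\mid X]\le(dQ_1/dP_1)\mathbf 1_{\mathcal E_1}\le D$, and likewise for $X'$. □

**Theorem 2.** *For white Gaussian templates and $r\ge1+\sqrt{1+1/s}$,*
$$\underline E_r=\overline E_r=\tfrac14\ln(1+s).$$
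*For every sufficiently small $\delta>0$ and all large $d$, the guarantees (4) hold with $2\lceil(1+s)^{d/4}e^{d^{5/6}}\rceil$ executions per class.*

*Proof.* Let $n=\lceil\exp(Cd/2+d^{5/6})\rceil$. Then $B/n^2\to0$, and $D/n\to0$ for the $D$ of Lemma 6. Lemma 1 and (8) give (b) in Lemma 2. Averaging (7) gives $\mathsf EK=1+\chi^2(p_y\|m_y)$, and hence (a). Lemma 2 proves the upper bound, and Theorem 1 gives the matching lower bound. □

### 3.4 Gaussian templates below the threshold

**Theorem 3.** *For white Gaussian templates and $1\le r<1+\sqrt{1+1/s}$,*
$$\underline E_r>\tfrac14\ln(1+s)\qquad\text{and}\qquad\underline E_r\ge\tfrac12\ln(1+s)+\ln\Big(1-\Big(\frac{rs}{1+rs}\Big)^2\Big).$$

*Proof.* We apply Lemma 3 to the normalized averages $x_1,\dots,x_n$ of one class. Under the model their law is $\gamma^{\otimes n}$. For the random codebook device, two executions that select the same codeword have joint density $M_c$ with respect to $\gamma\otimes\gamma$.

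*First inequality.* By (6) we have $c<b$, so $C':=-\frac12\ln(1-c^2)<C$. Put $\xi=(C-C')/2$ and $B'=e^{(C-\xi)d}$. For a pair with density $M_c$, the variable $\ln M_c$ is a sum of $d$ i.i.d. terms. They have mean $C'$ and finite exponential moments near zero. By Chernoff's bound, $M_c>B'$ has probability at most $e^{-\eta d}$ for some $\eta>0$.

Choose $0<\zeta<\min\{\xi/10,\eta/4\}$, and set
$$k_0=\lfloor e^{(C-\zeta)d}\rfloor,\qquad n=\lfloor e^{(C/2+\zeta)d}\rfloor.$$
Then $n^3/k_0^2\to0$ and $n^2/k_0=O(e^{3\zeta d})$. With probability $1-o(1)$, no codeword is selected three times, and the number $k$ of codewords selected twice is at most $e^{4\zeta d}$.

Condition on this event and on $k$. The repeated selections form a uniformly random matching $\pi$ with $k$ edges on $\{1,\dots,n\}$. The density of the data with respect to $\gamma^{\otimes n}$ is
$$\mathcal L=\mathsf E_\pi\prod_{\{i,j\}\in\pi}M_c(x_i,x_j).$$
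Define $\widetilde{\mathcal L}\le\mathcal L$ by replacing $M_c$ with $M_c\mathbf 1\{M_c\le B'\}$. Its mean is at least $1-ke^{-\eta d}=1-o(1)$.

Its second moment is an average over two independent matchings $\pi,\pi'$. Their union consists of paths and cycles, where a double edge counts as a cycle. A path integrates to at most one, by integrating out its endpoints in turn. A cycle integrates to at most $B'$, by bounding one edge and integrating the remaining path.

Every cycle contains an edge of $\pi'$ whose two ends are covered by $\pi$. If we draw $\pi'$ edge by edge, each edge has this property with conditional probability at most $16k^2/n^2$, for large $d$. Therefore
$$\int\widetilde{\mathcal L}^2\,d\gamma^{\otimes n}\le\Big(1+\frac{16k^2B'}{n^2}\Big)^k\le\exp\big(O(e^{(10\zeta-\xi)d})\big)=1+o(1).$$
So $\widetilde{\mathcal L}$, and hence $\mathcal L$, tends to one in $L^1$, uniformly in $k$. Lemma 3 gives $\underline E_r\ge C/2+\zeta$.

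*Second inequality.* Let $H=(1-c^2)^{-d}$. We bound the KL divergence of the averaged data from $\gamma^{\otimes n}$ by the chain rule. By convexity, its $i$-th term can only increase if we also condition on the codeword indices of the first $i-1$ executions.

Suppose that codeword $j$ has been selected $n_j$ times among these. The conditional density of $x_i$ with respect to $\gamma$ is $k_0^{-1}\sum_j\phi_j$, where $\phi_j$ is the predictive density of a new observation of codeword $j$. Given the indices, the functions $\phi_j$ are independent and have mean one. The expected $\chi^2$-divergence, which bounds the KL term, is therefore
$$k_0^{-2}\sum_j\big(\mathsf E\|\phi_j\|_{L^2(\gamma)}^2-1\big).$$

If $n_j=0$, then $\phi_j=1$. If $n_j=k\ge1$, then $\phi_j=M_{a_k}(\bar x,\cdot)$, where $\bar x\sim\gamma$ is the normalized sum of the $k$ observations and $a_k^2=kc^2/(1+(k-1)c)$. We have
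$$\frac1{1-a_k^2}=1+\frac{kc^2}{(1-c)(1+kc)}\le1+\frac{kc^2}{1-c^2}\le(1-c^2)^{-k}.$$
By (2), $\mathsf E\|\phi_j\|^2\le H^{n_j}$. Since $n_j$ is binomial, $\mathsf EH^{n_j}\le e^{nH/k_0}$. Summing over $i$ bounds the total divergence by
$$\frac n{k_0}\big(e^{nH/k_0}-1\big).$$
For $n\le k_0/H$, this is at most $2/H=o(1)$. Pinsker's inequality and Lemma 3, with $\zeta\to0$, give $\underline E_r\ge C+\ln(1-c^2)$. □

### 3.5 Discussion and application of the results

The threshold has a simple meaning. Under the model, two independent $r$-fold averages of the same state share $-\frac12\ln(1-c^2)$ nats per sample. Condition (6) says that this is at least $C$, the information that the adversary's trace carries about the state. Below the threshold, repeated states are hidden among accidental similarities between executions. At or above it, one statistic handles every device, however its states are arranged.

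The model must be fixed independently of the certification data, but it may be fitted on other traces. Validity does not require it to be correct. Tightness, as given by (4), requires a small $\chi^2$-divergence over the whole trace, which is a strong condition in high dimension. Validity does require the measurement noise to be known, Gaussian and independent across replays.

The lower bounds show that the data cannot distinguish the model from devices that leak almost the whole target. They therefore also apply to upper confidence bounds on the MI. They concern evaluators who only sample the device, and do not exclude savings from structural knowledge of the circuit.

## 4 Numerical illustration

The table evaluates our formulas and reports no experiment. Exponents are in bits per 1000 time samples. For comparison, the last column gives $\frac12\log_2(2\pi e(1+s))$ on the same scale. This is a lower bound on the entropy of a histogram whose bins are one measurement-noise standard deviation wide.

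| $s$ | Least $r$ attaining $C/2$ | Optimal exponent | Exponent for $r=1$ | Histogram entropy |
|---|---|---|---|---|
| 0.01 | 12 | 3.6 | at least 7.0 | 2054 |
| 0.1 | 5 | 34.4 | at least 56.7 | 2116 |
| 1 | 3 | 250 | more than 250 | 2547 |

Three measurements per execution suffice exactly when $s\ge1/3$, and two never do. These figures are leading exponents. We have not optimized the subexponential factors, which can dominate for traces of a few hundred samples.

## 5 Conclusions

Under known white Gaussian measurement noise, a correct leakage model can be certified with the guarantee of the eHI, at a cost governed by the information between state and trace. With enough replays, the exponent approaches half of that information rate, and no certificate does better. For white Gaussian templates, this limit is reached exactly when $r\ge1+\sqrt{1+1/s}$.

Two questions remain open. We have only lower bounds and non-matching upper bounds for $2\le r<r^*$, and only lower bounds for $r=1$. We also do not know the threshold for states with a general covariance matrix.

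## References

1. J. Acharya, C. Daskalakis, and G. Kamath, *Optimal testing for properties of distributions*, NIPS 2015.
2. R. F. Barber, *Is distribution-free inference possible for binary regression?*, Electronic Journal of Statistics, 14 (2020), pp. 3487–3524.
3. O. Bronchain, J. M. Hendrickx, C. Massart, A. Olshevsky, and F.-X. Standaert, *Leakage certification revisited: Bounding model errors in side-channel security evaluations*, CRYPTO 2019.
4. A. Chowdhury, A. Roy, C. Brunetta, and E. Oswald, *Leakage certification made simple*, CRYPTO 2024.
5. C. Daskalakis, G. Kamath, and J. Wright, *Which distribution distances are sublinearly testable?*, SODA 2018. arXiv:1708.00002.
6. F. Durvaux, F.-X. Standaert, and N. Veyrat-Charvillon, *How to certify the leakage of a chip?*, EUROCRYPT 2014.
7. D. Elimelech and W. Huleihel, *Phase transitions in the detection of correlated databases*, ICML 2023.
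8. Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, *Convergence of smoothed empirical measures with applications to entropy estimation*, IEEE Trans. Information Theory, 66 (2020). arXiv:1905.13576.
9. O. Goldreich and D. Ron, *On testing expansion in bounded-degree graphs*, ECCC TR00-020, 2000.
10. T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Information Theory, 39 (1993), pp. 752–772.
11. Y. Lee and R. F. Barber, *Distribution-free inference for regression: discrete, continuous, and in between*, NeurIPS 2021. arXiv:2105.14075.
12. L. Masure, G. Cassiers, J. Hendrickx, and F.-X. Standaert, *Information bounds and convergence rates for side-channel security evaluators*, IACR TCHES, 2023(3), pp. 522–569.
13. L. Paninski, *A coincidence-based test for uniformity given very sparsely sampled discrete data*, IEEE Trans. Information Theory, 54 (2008), pp. 4750–4755.
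14. A. Winter, *Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints*, Communications in Mathematical Physics, 347 (2016), pp. 291–313.
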